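# Which pairs does greedy uncertainty reduction keep comparing? A cubic law for active ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

The GURO algorithm of Bergström et al. (2024) orders items by repeatedly requesting the comparison whose outcome probability is most uncertain. We ask which pairs it keeps requesting when every item has its own parameter, as in their hybrid model. For $n$ items whose scores follow a continuous positive density $f$ on an interval, we give an exact answer. An item with score $y$ is eventually compared only with items within distance $h\sim(6/(nf(y)))^{1/3}$, and a partner at distance $uh$ is chosen with frequency proportional to $1-u^3$. Although its comparisons are local, GURO estimates all score differences with asymptotically optimal worst-case variance. The same analysis identifies the D-optimal Bradley–Terry design for many items. It also settles a conjecture of Röttger, Kahle and Schwabe that such designs have chordal support. The conjecture holds for four items and for large regular score profiles, but fails on an open set of scores with 18 items.

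## 1 Introduction

When expert annotators compare items in pairs, an active learner must decide how to spread their effort over $n(n-1)/2$ possible questions. Bergström et al. (2024) proposed a greedy rule, GURO, which multiplies the epistemic uncertainty of a pair by its aleatoric uncertainty. They found that dropping the second factor, which gives their NormMin baseline, can be worse than sampling uniformly. They left the optimality of GURO open.

The two factors pull in different directions. The aleatoric factor favors neighbors in the ordering, while the epistemic factor favors pairs that have not yet been compared. One might therefore expect GURO to settle either on about $n$ pairs, like a sorting algorithm, or on a constant fraction of all pairs. So, which pairs does it keep comparing?

**Contributions.** We show that GURO settles on about $n^{5/3}$ pairs. We identify these pairs and find the limiting shape of their frequencies (Section 4). It follows that GURO asymptotically minimizes both its own objective and that of NormMin, while NormMin minimizes neither. The proof constructs the limiting design from a family of Perron eigenvectors. This also gives an explicit approximation for arbitrary scores, and extends the law to Gaussian scores (Section 5). Finally, we resolve the chordality conjecture for D-optimal designs (Section 6). All proofs are in the appendices.

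## 2 Greedy sampling with per-item parameters

The items have unknown scores $y_1<\dots<y_n$. Comparisons are independent, and $j$ is preferred to $i$ with probability $\sigma(y_j-y_i)$, where $\sigma$ is the logistic function. For a pair $e=\{i<j\}$, write
$$z_e=\mathbf e_j-\mathbf e_i,\qquad \Delta_e=y_j-y_i,\qquad w_e=\dot\sigma(\Delta_e)=\frac1{4\cosh^2(\Delta_e/2)}.$$
Information matrices act on $V=\mathbf 1^\perp$, which has dimension $D=n-1$.

The hybrid model fits scores $\theta^\top x_i+\zeta_i$ by maximum likelihood, with a quadratic penalty on $(\theta,\zeta)$ given by a matrix $\Lambda_0\succ0$. Let $B$ be the linear map from $(\theta,\zeta)$ onto the centered score vector, and put $\Lambda=(B\Lambda_0^{-1}B^\top)^{-1}$. The fitted vector $\hat y_t\in V$ then maximizes the log-likelihood minus $\frac12\hat y^\top\Lambda\hat y$. By the identity $B(\Lambda_0+B^\top LB)^{-1}B^\top=(\Lambda+L)^{-1}$, the epistemic uncertainty of $e$ is $\|z_e\|_{\mathbf H_t^{-1}}$, where
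$$\mathbf H_t=\Lambda+\sum_eN_e(t)\,\dot\sigma(z_e^\top\hat y_t)\,z_ez_e^\top$$
and $N_e(t)$ counts the comparisons of $e$ in the first $t$ rounds. The attributes $x_i$ enter only through $\Lambda$, and we assume nothing about them.

For a fixed $p\ge0$, we study the rule
$$e_{t+1}\in\operatorname*{arg\,max}_e\ \dot\sigma(z_e^\top\hat y_t)^p\,\|z_e\|^2_{\mathbf H_t^{-1}}.\tag{1}$$
The case $p=2$ is GURO with the exact Hessian, $p=0$ is NormMin, and $p=1$ is sequential D-optimal design. We let $t\to\infty$ first and $n\to\infty$ second.

## 3 Related work

**Active preference learning:** Bergström et al. (2024) motivate (1) by a bound on the ordering error, but do not determine the design it produces. Zhao and Jun (2026) study instance-dependent label complexity and propose a different greedy rule. We know of no earlier description of the limiting comparison graph.

**Sequential design:** For $p=1$, rule (1) is the adaptive form of Wynn's (1970) algorithm. Pronzato (2010) and Freise et al. (2021) prove its convergence over compact parameter sets. Our Lemma 1 adapts this line of argument to other exponents and to the unconstrained penalized estimator.

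**Optimal Bradley–Terry designs:** Graßhoff and Schwabe (2008) solve the case of three items. Kahle et al. (2021) characterize optimal designs with $n-1$ pairs. They also solve the case of four items, except for deciding whether a four-cycle can be optimal (their Problem 15). Röttger et al. (2022) express optimality through effective resistances, as is also done in graph learning (Pavez and Ortega, 2020). They compute the weights when the support is a given chordal graph, and conjecture that the support is always chordal (their Conjecture 14). Our task is to find the support and its behavior for large $n$. Building a banded precision matrix from successive regressions is a classical device (Dym and Gohberg, 1981; Vecchia, 1988). The new step is the choice of regression windows.

## 4 Which pairs keep being compared?

Put $\varphi(u)=\cosh^{2p}(u/2)$ and $\Gamma_e=2\varphi(\Delta_e)$. For weights $c=(c_e)$, define
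$$L(c)=\sum_ec_ez_ez_e^\top,\qquad R_e(c)=z_e^\top L(c)^{-1}z_e,\qquad J(c)=\log\det L(c)-\sum_ec_e\Gamma_e.$$
For $c\ge0$, the quantity $R_e(c)$ is the effective resistance in the network with conductances $c$. The function $J$ is strictly concave where $L(c)\succ0$, and has a unique maximizer $c^*$ over $c\ge0$. This maximizer is characterized by
$$R_e(c^*)\le\Gamma_e\ \text{ for all }e,\quad\text{with equality if }c_e^*>0.\tag{2}$$
In particular, $\sum_ec_e^*\Gamma_e=D$. Let $Z=\sum_ec_e^*/w_e$ and $\xi_e=c_e^*/(w_eZ)$. For $p=1$, $\xi$ is the locally D-optimal design.

**Lemma 1 (Convergence).** *Under (1), almost surely, $z_e^\top\hat y_t\to\Delta_e$, $N_e(t)/t\to\xi_e$ and $t\|z_e\|^2_{\mathbf H_t^{-1}}\to ZR_e(c^*)$ for every $e$. Every pair with $R_e(c^*)<\Gamma_e$ is compared only finitely often.*

To describe the support of $\xi$, associate with each interval $(\ell,\tau)$ the matrix
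$$K^{\ell,\tau}_{km}=\int_\ell^{y_k}\!\int_{y_m}^\tau\varphi''(\beta-\alpha)\,d\beta\,d\alpha,$$
indexed by the items with scores in $(\ell,\tau)$. Let $\rho(\ell,\tau)$ be its spectral radius, or zero if there are no such items.

We consider a sequence of score vectors indexed by $n$.

**Assumption 1.** There is a probability density $f$ such that the number of scores in an interval $I$ is $n\int_If+o(n^{2/3})$, uniformly in $I$.

**Assumption 2.** All scores lie in a fixed interval $[0,W]$, on which $f$ is continuous and positive.

Independent draws from $f$ satisfy Assumption 1 almost surely, by the Dvoretzky–Kiefer–Wolfowitz inequality. For $p>0$, define
$$h(y)=\Big(\frac{12}{p\,nf(y)}\Big)^{1/3},\qquad \nu(y)=nf(y)h(y),\qquad \omega(u)=\tfrac23\,(1-|u|^3)_+.$$

**Theorem 1 (Cubic law).** *Let $p>0$, let Assumptions 1–2 hold, and put $\bar h=\max_{[0,W]}h$. For all large $n$ and all $i<j$:*

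*(a) $\xi_{ij}>0$ if and only if $\rho(y_i,y_j)<1$. Almost surely, pairs with $\rho(y_i,y_j)>1$ are compared only finitely often.*

*(b) For some $\epsilon_n\to0$, we have $\rho(y_i,y_j)<1$ if $y_j-y_i\le(1-\epsilon_n)h(y_j)$, and $\rho(y_i,y_j)>1$ if $y_j-y_i\ge(1+\epsilon_n)h(y_j)$. Hence the number of pairs in the support is*
$$(1+o(1))\,(12/p)^{1/3}\,n^{5/3}\int f^{5/3}.$$

*(c) Uniformly over pairs with $2\bar h\le y_j\le W-2\bar h$,*
$$\xi_{ij}=\frac{2}{n\,\nu(y_j)}\left[\omega\Big(\frac{y_j-y_i}{h(y_j)}\Big)+o(1)\right].$$

For example, with 1000 scores spread evenly over six logits, these formulas give GURO about 110 partners per interior item, all within 0.33 logits. The exponent $p$ changes the width of the window but not its shape.

The error bound of Bergström et al. is expressed through two quantities,
$$U_1(t)=t\max_e\dot\sigma(z_e^\top\hat y_t)^2\|z_e\|^2_{\mathbf H_t^{-1}},\qquad U_2(t)=t\max_e\|z_e\|^2_{\mathbf H_t^{-1}}.$$
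GURO was designed to reduce $U_1$, and NormMin to reduce $U_2$.

**Corollary 1 (Optimality).** *Let Assumptions 1–2 hold.*

*(a) For $p>0$, almost surely $\lim_tU_1=\frac n4(1+O(n^{-1/3}))$ and $\lim_tU_2=4n(1+O(n^{-1/3}))$.*

*(b) Every sampling rule with consistent $\hat y_t$ has $\liminf_tU_1\ge\frac n4(1-O(n^{-2/3}))$ and $\liminf_tU_2\ge4n(1-O(n^{-2/3}))$.*

*(c) For $p=0$, both limits exceed those in (a) by a factor tending to $\mathbb E\cosh^2((Y-Y')/2)$, where $Y,Y'\sim f$ are independent.*

Thus even the pairs that GURO has abandoned are estimated as accurately, to first order, as they could be if all items were tied. For uniform scores, NormMin loses the factor $\frac12+(\cosh W-1)/W^2$, which is about 110 when $W=10$.

## 5 An explicit design for arbitrary scores

Call a function *admissible* if it is even and $C^2$, equals 1 at zero, and has second derivative bounded below by a positive constant. For $p>0$, our $\varphi$ is admissible because
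$$\varphi''(u)=\varphi(u)\big(p^2\tanh^2(u/2)+\tfrac p2\operatorname{sech}^2(u/2)\big).\tag{3}$$
The following construction works with any admissible $\varphi$ in the definitions of $\Gamma$, $J$ and $\rho$.

For each $j\ge2$, let $\ell_j$ be the unique solution of $\rho(\ell_j,y_j)=1$. Let $b_j=(b_{jk})_k$ be the right Perron vector of $K^{\ell_j,y_j}$, normalized to sum to one and extended by zeros. Put
$$g_j(s)=\sum_mb_{jm}\int_{\ell_j}^s\int_{y_m}^{y_j}\varphi''(\beta-\alpha)\,d\beta\,d\alpha,\qquad v_j=1+g_j(y_j),$$
$$\bar c_{ij}=\frac{b_{ji}}{v_j}-\sum_{m>j}\frac{b_{mi}b_{mj}}{v_m}\qquad(i<j).\tag{4}$$
Let $G$ be the graph of pairs with $\rho(y_i,y_j)<1$.

**Lemma 2 (Construction).** *For all distinct scores, $G$ is chordal, $\bar c$ vanishes off $G$, and $L(\bar c)\succ0$. We have $R_e(\bar c)\le\Gamma_e$ for all $e$, with equality on $G$ and strict inequality when $\rho(y_i,y_j)>1$. Negating all scores changes neither $G$ nor $\bar c$.*

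By (2), $\bar c=c^*$ whenever $\bar c\ge0$. We prove Theorem 1 by checking this sign condition.

The sign condition always holds for the quadratic approximation $\varphi_0(u)=1+pu^2/4$. In that case $K^{\ell,\tau}$ has rank one. With $S_j=\sum_{k<j}(y_k-\ell_j)_+$, the construction becomes
$$\frac p2\sum_{k<j}(y_k-\ell_j)_+(y_j-y_k)=1,\qquad b_{ji}=\frac{(y_i-\ell_j)_+}{S_j},\qquad v_j=1+\frac{y_j-\ell_j}{S_j}.\tag{5}$$
Let $c^0$ be the weights obtained by substituting (5) in (4).

**Theorem 2 (Arbitrary scores).** *Let $p\ge1$ and $W=y_n-y_1$.*

*(a) For all $n\ge2$ and all distinct scores, $c^0\ge0$ and*
$$\|c^*-c^0\|_2\le C_p(1+W^2e^{pW}\log n).$$
*For $p=1$, the design proportional to $c_e^0/w_e$ has D-efficiency at least $1-CW^2e^W(\log n)/n$.*

*(b) Suppose Assumption 1 holds with $f$ continuous on $\mathbb R$, and $W=o(\log n)$. If a pair $i<j$ is drawn from $\xi$, then $\big(y_j,\,(y_j-y_i)/h(y_j)\big)$ converges in distribution to the law with density $f(y)\cdot\frac43(1-u^3)$ on $\mathbb R\times[0,1]$.*

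Part (b) applies almost surely to independent Gaussian scores.

## 6 Is the comparison graph always chordal?

By Theorem 1 and Lemma 2, the conjecture of Röttger et al. holds for large regular score profiles. It fails for clustered scores.

**Proposition 1.** *(a) For $n=4$ and $p>0$, the support of $\xi$ is never a four-cycle, so it is always chordal.*

*(b) For $n=18$ and $p\in\{1,2\}$, there is a nonempty open set of scores for which the support of $\xi$ contains a chordless four-cycle.*

With $p=1$, part (a) answers the question of Kahle et al., and part (b) disproves the conjecture. The example places two nearly tied items between two clusters of eight. Both items are compared with both clusters forever, but with each other only finitely often. They can be chosen to be the closest pair in the list, so GURO can abandon the very pair that is hardest to order.

## 7 Conclusion

Any positive weight on aleatoric uncertainty makes greedy sampling concentrate on windows of width $n^{-1/3}$ with a cubic profile. This is enough for asymptotically optimal worst-case variance.

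Two limitations remain. Corollary 1 concerns variances, and does not assert optimality in Kendall's tau. We also give no rate in $t$. Since the design is spread over order $n^{5/3}$ pairs, the sampling frequencies cannot approach it in total variation with fewer comparisons than that. We do not know whether $n^{5/3+o(1)}$ comparisons suffice.

## A Proof of Lemma 1

We use the following fact. If fixed vectors $u_k$ span $V$, there is a constant $C$ such that, for all weights $\gamma_k>0$ and reals $r_k$,
$$\sum_k\gamma_k(u_k^\top x-r_k)u_k=0\quad\Longrightarrow\quad\|x\|\le C\max_k|r_k|.\tag{6}$$
Indeed, a weighted least squares solution is a convex combination of the solutions of the nonsingular square subsystems (Ben-Tal and Teboulle, 1990).

**Step 1. Consistency.** Draw an infinite sequence of outcomes for each pair in advance, and work on the event that each sequence obeys the strong law. Center $y$ and put $x_t=\hat y_t-y$. Let $\mathcal E$ be the set of pairs compared infinitely often.

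For $e\in\mathcal E$ and large $t$, the empirical win frequency is $\sigma(\Delta_e+\varepsilon_e)$ with $\varepsilon_e\to0$. By the mean value theorem, the score equation reads
$$\sum_{e\in\mathcal E}\gamma_e(z_e^\top x_t-\varepsilon_e)z_e+\Lambda x_t=r_t.$$
Here $r_t$ is bounded, and $\gamma_e$ is $N_e(t)$ times $\dot\sigma$ at an intermediate point. Write $\Lambda=\sum_ku_ku_k^\top$ for a basis $(u_k)$, and expand $r_t$ in that basis. Then (6) shows that $x_t$ is bounded. Hence all fitted values of $\dot\sigma$ stay above some $w_0>0$, and $\gamma_e\to\infty$ for $e\in\mathcal E$.

The selected pair $e$ satisfies $\|z_e\|^2_{\mathbf H_t^{-1}}\le1/(w_0N_e(t))$, which tends to zero. By (1), the norms of all pairs tend to zero. So $\mathbf H_t^{-1}\to0$, which forces $\{z_e:e\in\mathcal E\}$ to span $V$. We can therefore write $r_t-\Lambda x_t=\sum_{e\in\mathcal E}d_ez_e$ with bounded $d_e$. Applying (6) with data $\varepsilon_e+d_e/\gamma_e\to0$ gives $x_t\to0$.

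**Step 2. The design.** Define
$$A_t=\Lambda+\sum_eN_e(t)w_ez_ez_e^\top,\qquad s_t=\frac1D\sum_eN_e(t)w_e\Gamma_e,$$
$$q_t(e)=\frac{\|z_e\|^2_{A_t^{-1}}}{\Gamma_e},\qquad \lambda_t=\Big(\frac{\det A_t}{\det L(c^*)}\Big)^{1/D}.$$
By Step 1, $q_t\to0$, and the selected pair maximizes $q_t$ up to a factor $1-o(1)$. Since $\sum_e c_e^*\Gamma_e=D$, the AM–GM inequality gives
$$\max_eq_t(e)\ge\frac1D\operatorname{tr}\big(L(c^*)A_t^{-1}\big)\ge\frac1{\lambda_t}.$$
For the selected pair $e$, it follows that
$$\lambda_{t+1}=\lambda_t\big(1+w_e\Gamma_eq_t(e)\big)^{1/D}\ge\lambda_t+(1-o(1))(s_{t+1}-s_t).$$
Thus $\liminf\lambda_t/s_t\ge1$. Any limit point $c$ of $(N_e(t)w_e/s_t)_e$ has $\sum_e c_e\Gamma_e=D$ and $\det L(c)\ge\det L(c^*)$, so $c=c^*$.

Consequently $t/s_t\to Z$ and $s_tq_t(e)\to R_e(c^*)/\Gamma_e$. The largest of these limits is 1, so a pair with a smaller limit is eventually never selected. ∎

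## B Proof of Lemma 2

**Step 1. The windows.** Extend $K^{\ell,\tau}$ to all items by integrating over the set $\{\ell<\alpha<y_k,\ y_m<\beta<\tau\}$. Every added index has a zero row or a zero column, so the spectral radius is unchanged. This shows that $\rho$ is continuous.

Enlarging the interval strictly increases every entry of the original positive matrix. Hence $\rho$ is strictly increasing under inclusion wherever it is positive. Also, $\rho(y_{j-1},y_j)=0$, and $\rho(\ell,y_j)\to\infty$ as $\ell\to-\infty$. Therefore $\ell_j<y_{j-1}$ exists and is unique, and
$$\ell_2<\ell_3<\dots<\ell_n.$$

A pair $i<j$ lies in $G$ exactly when $y_i>\ell_j$. So the support $P_j$ of $b_j$ is the set of left neighbors of $j$. It is a clique because the $\ell_j$ increase, which makes $G$ chordal. If $y_i\le\ell_j$, every term of (4) vanishes.

The function $g_j$ is strictly increasing and vanishes at $\ell_j$. The eigenvector equation says that $b_{jk}=g_j(y_k)$ for $k\in P_j$. Integration gives
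$$g_j(s)=\kappa_j+\sum_mb_{jm}\varphi(y_m-s)-\varphi(y_j-s),\tag{7}$$
where $\kappa_j=\varphi(y_j-\ell_j)-\sum_mb_{jm}\varphi(y_m-\ell_j)$. In particular, $v_j=\kappa_j+\sum_mb_{jm}\varphi(y_j-y_m)$.

**Step 2. The resistances.** Formula (4) means that
$$L(\bar c)=\sum_{j\ge2}(\mathbf e_j-b_j)(\mathbf e_j-b_j)^\top/v_j.$$
This matrix is positive definite on $V$, since the vectors $\mathbf e_j-b_j$ form a basis. Put $X_1=0$ and $X_j=\sum_mb_{jm}X_m+\sqrt{v_j}\,\eta_j$, with independent standard normal $\eta_j$. The density of $X$ is proportional to $\exp(-x^\top L(\bar c)x/2)$. Hence $R_{ij}:=R_{ij}(\bar c)=\operatorname{Var}(X_i-X_j)$.

Let $M_{ij}=\varphi(y_j-y_i)-R_{ij}/2$, so that $M_{ii}=1$. We prove the claims about $R_{ij}$ for $i<j$ by induction on $j$. The induction hypothesis makes $M$ the identity matrix on the clique $P_j$. Using $\sum_kb_{jk}^2=\sum_kb_{jk}g_j(y_k)$ and (7), we get
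$$\frac12\sum_{k,m}b_{jk}b_{jm}R_{km}=\sum_{k,m}b_{jk}b_{jm}\varphi(y_k-y_m)-\sum_kb_{jk}^2=v_j-2\kappa_j.$$
For $i<j$, it follows that
$$R_{ij}=v_j+\sum_mb_{jm}R_{im}-\frac12\sum_{k,m}b_{jk}b_{jm}R_{km}=2\kappa_j+\sum_mb_{jm}R_{im}.\tag{8}$$
By (7), this is equivalent to
$$M_{ij}=\sum_mb_{jm}M_{im}-g_j(y_i).$$
If $i\in P_j$, the right side is $b_{ji}-g_j(y_i)=0$. Otherwise it is at least $-g_j(y_i)\ge0$, and it is positive if $y_i<\ell_j$. This completes the induction.

**Step 3. Reflection.** Negating the scores transposes each matrix $K$, so it preserves $G$. Consider the convex set of real weights supported on $G$ with $L(c)\succ0$. By Step 2, both versions of $\bar c$ are critical points of $J$ on this set. They coincide by strict concavity. ∎

## C Proofs of Theorem 1 and Corollary 1

Write $a=p/2$ and $\mu_j=\sum_mb_{jm}(y_j-y_m)$. Note that $a\nu h^2=6$.

**Lemma 3.** *Let Assumption 1 hold, and let $\varphi$ be admissible with $\varphi''(0)=a$. Let $f$ be continuous and positive on a compact interval $I$, and put $\bar h=\max_Ih$. The following hold uniformly as $n\to\infty$.*

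*(i) If $\ell<\tau$ lie in $I$ and $\tau-\ell\le2\bar h$, then $\rho(\ell,\tau)=((\tau-\ell)/h(\tau))^3+o(1)$.*

*Now suppose that $[y_j-2\bar h,y_j]\subset I$ and $i<j$, and write $h=h(y_j)$ and $\nu=\nu(y_j)$.*

*(ii) We have $y_j-\ell_j\sim h$, $\mu_j\sim h/3$, $v_j\to1$, and $b_{ji}=(2+o(1))(y_i-\ell_j)_+/(\nu h)$.*

*(iii) If $y_j+2\bar h\in I$, then $\nu\bar c_{ij}=\omega((y_j-y_i)/h)+o(1)$.*

*(iv) If all scores lie in $I$ and $\{i,j\}\in G$, then $\bar c_{ij}>0$ for large $n$.*

*Proof.* Let $F$ have total variation $O(1)$ and be supported in $I$, within distance $O(\bar h)$ of a point $y\in I$. Assumption 1 and integration by parts give
$$\sum_kF(y_k)=nf(y)\int F+o(n^{2/3}).\tag{9}$$

**Step 1. Window widths.** In (i), we have $K^{\ell,\tau}_{km}=(1+o(1))\,a(y_k-\ell)(\tau-y_m)$ entrywise. The spectral radius is monotone in nonnegative entries, so
$$\rho(\ell,\tau)=(1+o(1))\,a\sum_k(y_k-\ell)_+(\tau-y_k)_+=\frac{a\,nf(\tau)(\tau-\ell)^3}6+o(1).$$
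This proves (i), and hence $y_j-\ell_j\sim h$.

Similarly, $g_j(s)=(1+o(1))\,a\mu_j(s-\ell_j)$ on $[\ell_j,y_j]$. By (9), $\sum_{k<j}(y_k-\ell_j)_+\sim\nu h/2$. Since $b_j$ sums to one, $a\mu_j\sim2/(\nu h)$. This proves (ii).

**Step 2. The profile.** If $\{i,j\}\notin G$, both sides of (iii) are $o(1)$. So let $\{i,j\}\in G$, and put
$$r=\frac{y_i-\ell_j}h=1-\frac{y_j-y_i}h+o(1),\qquad s_m=\frac{y_m-y_j}h.$$
In both (iii) and (iv), part (i) shows that only items with $y_m\in I\cap(y_j,y_j+2\bar h]$ contribute to the sum in (4). Part (ii) applies to these items, and gives $\ell_m=\ell_j+h(s_m+o(1))$. Therefore $\nu b_{ji}/v_j=(2+o(1))r$, and
$$\Sigma:=\nu\sum_{m>j}\frac{b_{mi}b_{mj}}{v_m}=\frac4\nu\sum_{m>j}(r-s_m)_+(1-s_m)_++o(1).$$
In case (iii), (9) gives $\Sigma=4\int_0^r(r-s)(1-s)\,ds+o(1)$. Thus
$$\nu\bar c_{ij}=2r-2r^2+\tfrac23r^3+o(1)=\tfrac23\big(1-(1-r)^3\big)+o(1).\tag{10}$$

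**Step 3. Positivity.** In case (iv), the integral may be truncated at the end of $I$, so (10) holds as a lower bound. This proves positivity for $r\ge1/4$.

For smaller $r$ we need an error proportional to $r$. Since $\ell_m>\ell_j$, part (ii) gives $b_{mi}\le(2+o(1))r/\nu$ and $b_{mj}\le(2+o(1))/\nu$. A term is nonzero only if $s_m\le r+o(1)$, which holds for at most $(r+o(1))\nu$ items $m>j$. Hence $\Sigma\le4r(r+o(1))$. For $0<r\le1/4$, this gives $\nu\bar c_{ij}\ge(1-o(1))r>0$. ∎

*Proof of Theorem 1.* Apply Lemma 3 with $I=[0,W]$. Part (iv) gives $\bar c_{ij}>0$ on all edges of $G$ with $y_j\ge2\bar h$. The remaining edges have $y_i\le W-2\bar h$, so the same argument applies after reflecting the scores. Thus $c^*=\bar c$, with support $G$, and (a) follows from Lemmas 1 and 2.

The thresholds in (b) follow from Lemma 3(i) and the monotonicity of $\rho$. The number of edges is then $(1+o(1))\sum_j\nu(y_j)$, which is the stated count.

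On $G$ we have $\Delta_e=O(n^{-1/3})$, so $1/w_e=2\Gamma_e(1+O(n^{-2/3}))$. Since $\sum_e c^*_e\Gamma_e=D$,
$$Z=2n(1+O(n^{-2/3})).\tag{11}$$
Hence $\xi_e=(2+o(1))c_e^*/n$, and (c) follows from Lemma 3(iii). ∎

*Proof of Corollary 1.*

**Step 1. Upper bound.** For $y_j\ge2\bar h$, we have $\kappa_j\le\varphi(y_j-\ell_j)-1=O(n^{-2/3})$ and $\mu_j\sim h(y_j)/3$. So $2\kappa_j\le\epsilon\mu_j$ for some positive $\epsilon=O(n^{-1/3})$. We claim that
$$R_{ij}\le2\varphi(2\bar h)+\epsilon(y_j-y_i)\qquad(i<j).$$
If $y_j-y_i\le2\bar h$, this follows from (2). Otherwise $P_j$ lies to the right of $i$, and (8) with induction on $j$ gives
$$R_{ij}\le2\kappa_j+2\varphi(2\bar h)+\epsilon(y_j-y_i-\mu_j).$$
This proves the claim. Thus $\max_eR_e\le2+O(n^{-1/3})$. Lemma 1, (11) and $\dot\sigma\le1/4$ give the upper bounds in (a).

**Step 2. Lower bound.** Divide $[0,W]$ into $m=\lceil n^{1/3}\rceil$ equal bins. Let $P$ project onto the vectors that sum to zero on each bin, so $\operatorname{tr}P\ge n-m$. We have $P=\sum_b|b|^{-1}\sum_{e\subset b}z_ez_e^\top$, where $b$ ranges over the nonempty bins, viewed as sets of items. These coefficients sum to $\frac12\operatorname{tr}P$.

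By Cauchy–Schwarz, $\operatorname{tr}(P\mathbf H_t^{-1})\ge(\operatorname{tr}P)^2/\operatorname{tr}\mathbf H_t$. Also $\operatorname{tr}\mathbf H_t\le\operatorname{tr}\Lambda+t/2$. Hence some pair within a bin satisfies
$$\|z_e\|^2_{\mathbf H_t^{-1}}\ge\frac{2(n-m)}{\operatorname{tr}\Lambda+t/2}.$$
Every pair within a bin has $w_e=\frac14(1-O(n^{-2/3}))$. This proves (b) and completes (a).

**Step 3. NormMin.** For $p=0$, condition (2) holds with $c_e^*=1/n$ and $R_e=2$. By Lemma 1, every $t\|z_e\|^2_{\mathbf H_t^{-1}}$ tends to $4(n-1)$ times the average of $\cosh^2(\Delta/2)$ over all pairs. Since $\max_ew_e\to1/4$, part (c) follows. ∎

## D Proof of Theorem 2

All window quantities now refer to (5). Write $\delta_j=y_j-\ell_j$, and note that $a\mu_jS_j=1$.

**Step 1. Positivity.** Fix $i<j$, and put
$$F_m(\ell)=\frac1a+\sum_{k\le m}(y_k-\ell)_+^2,\qquad Q_m(\ell)=\frac{(y_i-\ell)_+(y_j-\ell)_+}{F_m(\ell)}.$$
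By (5), $F_{m-1}(\ell_m)=\delta_mS_m$ and $F_m(\ell_m)=\delta_m(S_m+\delta_m)$. Hence $b_{ji}/v_j=Q_j(\ell_j)$, and $b_{mi}b_{mj}/v_m=Q_{m-1}(\ell_m)-Q_m(\ell_m)$ for $m>j$. This gives
$$c^0_{ij}=\sum_{m=j}^{n-1}\big(Q_m(\ell_m)-Q_m(\ell_{m+1})\big)+Q_n(\ell_n).$$
It suffices to show that $Q_m$ is nonincreasing on $[\ell_m,\infty)$. There, $a\sum_{k\le m}(y_k-\ell)_+(y_m-y_k)\le1$, so $F_m(\ell)\ge(y_m-\ell)\sum_{k\le m}(y_k-\ell)_+$. For $\ell_m\le\ell<y_i$, it follows that
$$(\log Q_m)'(\ell)\le-\frac1{y_i-\ell}-\frac1{y_j-\ell}+\frac2{y_m-\ell}\le0.$$
For $\ell\ge y_i$, the function $Q_m$ vanishes. Thus $c^0\ge0$.

**Step 2. Degrees.** Fix $i<n$, and let $j$ be its rightmost neighbor in $G$. The Laplacian grounded at $i$ maps the all-ones vector to $(c^0_{ik})_k$. Its inverse has entries $(R_{ik}+R_{ij}-R_{kj})/2$, where $R=R(c^0)$. Therefore
$$\sum_{k\ne i}c^0_{ik}\,\frac{R_{ik}+R_{ij}-R_{kj}}2=1.$$
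Each fraction is nonnegative, by the triangle inequality for effective resistance. The items $i,\dots,j$ form a clique, so for $i<k\le j$ we have $R_{ik}\ge2$ and $R_{ij}\ge R_{kj}$. Hence $\sum_{k>i}c^0_{ik}\le1$. By reflection the same bound holds on the left, so $\|L(c^0)\|\le4$.

**Step 3. The cost of the approximation.** By (3), $\varphi\ge\varphi_0$. Moreover, $\varphi(u)-\varphi_0(u)\le C_pe^{pW}u^4$ for $|u|\le W$. Put $\bar\delta_j=\min(\delta_j,W)$. Since $c^0_{ij}\le b_{ji}/v_j$ and $\mu_j/v_j=1/(a(S_j+\delta_j))$,
$$E:=2\sum_ec_e^0(\varphi-\varphi_0)(\Delta_e)\le C_pe^{pW}\sum_j\frac{\bar\delta_j^3}{S_j+\delta_j}.$$
Consider the indices with $\bar\delta_j\in(d/2,d]$, where $d=2^{-l}W$. Split the score range into $2^{l+2}$ bins of length $d/4$. If $j$ is the $r$-th item of its bin, then $S_j+\delta_j\ge rd/4$. These indices therefore contribute at most $2^{l+2}\cdot4d^2(1+\log n)$ to the sum. Summing over $l\ge0$ gives
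$$E\le C_pW^2e^{pW}\log n.$$

**Step 4. Stability.** Let $\lambda_k$ be the eigenvalues of $L(c^0)^{-1}L(c^*)$. By Lemma 2, $R_e(c^0)\le2\varphi_0(\Delta_e)\le\Gamma_e$, so $\sum_k\lambda_k\le D$. Lemma 2 also gives $\sum_ec_e^0\Gamma_e=D+E$. Thus $J(c^*)\ge J(c^0)$ implies $\sum_k\log\lambda_k\ge-E$. Hence
$$\sum_k(\sqrt{\lambda_k}-1)^2\le\sum_k(\lambda_k-1-\log\lambda_k)\le E.$$
With Step 2, this yields
$$\|c^*-c^0\|_2\le\|L(c^*)-L(c^0)\|_F\le4\Big(\sum_k(\lambda_k-1)^2\Big)^{1/2}\le4(2\sqrt E+E).$$
For $p=1$, the D-efficiency is $(\prod_k\lambda_k)^{-1/D}/(1+E/D)$, which is at least $1-E/D$ by AM–GM. This proves (a).

**Step 5. The limit law.** Fix $\epsilon>0$. Choose a finite union $I$ of compact intervals on which $f>0$, with $\int_If\ge1-\epsilon$. Let $\mathcal B$ be the set of pairs $i<j$ with $y_j\in I$ and $y_j-y_i\le h(y_j)$. Then $|\mathcal B|=O(n^{5/3})$. Part (a) and Cauchy–Schwarz give $\sum_{\mathcal B}|c^*_e-c_e^0|\le n^{5/6+o(1)}$. Applying Lemma 3(iii) to $\varphi_0$ on slightly larger intervals, we obtain
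$$\sum_{\mathcal B}\left|c^*_{ij}-\frac{\omega((y_j-y_i)/h(y_j))}{\nu(y_j)}\right|=o(n).\tag{12}$$
In particular, $\sum_{\mathcal B}c_e^*=\frac n2(\int_If+o(1))$. Since $\Gamma_e\ge2$ and $\sum_e c_e^*\Gamma_e=D$, it follows that $\sum_{e\notin\mathcal B}c_e^*\Gamma_e\le(\epsilon+o(1))n$.

For $p\ge1$ we have $1/w_e\le2\Gamma_e$, while $w_e\to1/4$ uniformly on $\mathcal B$. Thus $\xi$ puts mass $O(\epsilon)+o(1)$ outside $\mathcal B$, and $Z=2n(1+O(\epsilon)+o(1))$. Now sum against a bounded Lipschitz test function using (12) and (9), and let $\epsilon\to0$. This proves (b). ∎

## E Proof of Proposition 1

**(a)** Suppose the support is a four-cycle with consecutive edge resistances $r_1,\dots,r_4>0$ and total $S$. Two vertices joined by an arc of resistance $x$ have effective resistance $F(x)=x(S-x)/S$. The identity
$$F(r_1+r_2)+F(r_2+r_3)-F(r_1)-F(r_3)=2r_2r_4/S$$
and its rotation show that the two missing pairs have a strictly larger resistance sum than either other perfect matching. By (2), they also have a strictly larger $\Gamma$-sum. Convexity and monotonicity give
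$$\Gamma_{14}+\Gamma_{23}\ge\Gamma_{13}+\Gamma_{24}\ge\Gamma_{12}+\Gamma_{34},$$
so the missing pairs are $14$ and $23$.

Write $r_e=1/c_e^*$. We have $R_{23}\le\Gamma_{23}\le\Gamma_{13}=R_{13}$, that is, $F(r_{12}+r_{13})\le F(r_{13})$. This forces $r_{12}+2r_{13}\ge S$. In the same way, $R_{23}\le R_{24}$ forces $r_{34}+2r_{24}\ge S$. Adding the two gives $r_{12}+r_{34}\le0$, a contradiction.

**(b)** The definition of $c^*$ and condition (2) also make sense with ties. Choose $\tau>0$ with $2\varphi(\tau)=2.37$. Place eight items at $-\tau$, two at $0$ and eight at $\tau$. Then $2\varphi(2\tau)>3.75$, since it equals $2(1.37)^2$ for $p=1$ and $2(\sqrt{4.74}-1)^4$ for $p=2$.

Let $r=299/150$. Join each middle item to each outer item with conductance $\beta=1/(8r)$. Join any two items in the same outer cluster with conductance $(1-2\beta)/8$. Give all other pairs weight zero.

Zero-sum vectors supported on one outer cluster are eigenvectors of the Laplacian with eigenvalue 1. On vectors constant on each outer cluster, the network acts as a four-cycle with edge resistances $r$. Decomposing $z_e$ into these parts gives the following values.

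| Pair | $R_e$ | $\Gamma_e$ | In the support? |
|---|---|---|---|
| Same outer cluster | $2$ | $2$ | yes |
| Middle and outer | $\frac34r+\frac78=2.37$ | $2.37$ | yes |
| The two middle items | $r<2$ | $2$ | no |
| Opposite outer clusters | $r+\frac74<3.75$ | $>3.75$ | no |

So (2) holds, and these weights are $c^*$. The two middle items, together with one item from each outer cluster, form a chordless four-cycle.

The unique maximizer $c^*$ depends continuously on the scores. Under a small perturbation, positive weights stay positive and strict inequalities stay strict. The support is therefore the same on a neighborhood of this configuration, which contains an open set of distinct scores. By Lemma 1, the two middle items are compared with each other only finitely often. ∎
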